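# Robust Transfer with Few Power Flow Routers: An Exponential Worst-Case Law for AC Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power flow routers must be placed before renewable generation is known. We ask what share of the transfer capability of a fully controlled network can be guaranteed by k devices on m lines. Lines are equally rated, have impedance at most one per unit and no shunt elements, and have their losses supplied locally. For every fixed nonzero spread of the impedance angles and large m/k, the worst-case share under the alternating-current (AC) equations is exp(−Θ(m/k)). The limit is set by networks of degree at most four in which circulating currents grow exponentially. A placement that matches it, up to the constant in the exponent, exists in every network. If all lines have the same resistance-to-reactance ratio, the share is at least polynomial in k/m. In the linearized model, its worst case is then Θ(k/m), however unequal the impedance magnitudes are.**

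## I. Introduction

Power flow controllers (PFCs) and power flow routers (PFRs) let an operator redirect flows after forecast errors are revealed. Lin, Li, and Leung [1] brought these devices into robust dispatch. They chose an AC model, partly because the direct-current (DC) approximation is unreliable at large resistance-to-reactance (R/X) ratios. In their 24-bus study, five PFRs came close to full coverage, and placement was left for future work. In this paper, we determine how far a small number of devices can be relied on in a general network.

Existing structural results concern complete control. It is attained when every loop contains a controlled bus [2], or with one series controller per independent loop [3]. Smaller budgets have been explored numerically [2], [4], [5]. Congestion bounds for electrical flows require real conductances that are tied to the ratings [6] or chosen by the designer [7]. We know of no published guarantee that depends only on the fraction of controlled lines and the spread of the R/X ratios.

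Our contributions, under the assumptions of Section II, are as follows:

- We construct networks in which no k PFRs secure more than an exponentially small share in m/k. Any fixed nonzero spread of the R/X ratios suffices.
- We prove that in every network, some k PFCs secure a share of exp(−O(m/k)). One placement serves all injection patterns and respects the nonlinear AC equations, voltage limits, and device ranges.
- For a common R/X ratio, we obtain the exact worst-case order k/m in the linearized model. This covers DC power flow with arbitrary reactances.

Several tools come from earlier work. Voltage gain in passive resistor-capacitor circuits is classical [8], [9], and so is its impossibility in resistive circuits [10]. Our selection argument builds on the volume method of Reis and Rothvoss [11]. Projecting injections onto a few terminals follows [12], [13], where the congestion bounds are quadratic in the inverse density of terminals. We obtain a linear bound from the committee selection theorem of [14].

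## II. System Model

Consider a connected network with bus set $\mathcal N$, $|\mathcal N|=n$, and line set $\mathcal E$, $|\mathcal E|=m$. Line $e$ is oriented from Bus $a(e)$ to Bus $b(e)$ and has impedance $z_e\ne0$. Column $B_e$ of the incidence matrix $B$ has $+1$ at $a(e)$ and $-1$ at $b(e)$. Write $Z:=\operatorname{diag}(z_e)$ and $Y:=Z^{-1}$. A bar denotes complex conjugation.

Let $S\subseteq\mathcal E$ be the set of controlled lines. A PFC controls one line, and a PFR controls all lines at one bus. Following [1], control is a series voltage $\Delta_e$, with $\Delta_e=0$ for $e\notin S$. Given bus voltages $V$, the line current $h_e$ and the received complex power $g_e$ satisfy

$$z_eh_e=V_{a(e)}+\Delta_e-V_{b(e)},\qquad g_e=V_{b(e)}\bar h_e. \tag{1}$$

The power sent into the line is $g_e+z_e|h_e|^2$. The operating limits are

$$0.95\le|V_i|\le1.05,\qquad|\Delta_e|\le0.05\,|V_{a(e)}|, \tag{2}$$

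$$|g_e|\le1,\qquad\big|g_e+z_e|h_e|^2\big|\le1. \tag{3}$$

**Assumption 1.** *All lines have rating one and $|z_e|\le1$. There are no shunt elements. The loss $z_e|h_e|^2$ is supplied at Bus $a(e)$, in addition to its scheduled injection.*

**Assumption 2.** *All angles $\arg z_e$ lie in an interval $[\vartheta-\varphi,\vartheta+\varphi]\subseteq[0,\pi/2]$.*

We call $\varphi\in[0,\pi/4]$ the *spread*. The case $\varphi=0$ is that of a common R/X ratio. The ratios between impedance magnitudes are unrestricted.

## III. Robust Transfer Share

A scheduled injection $p\in\mathbb C^n$ is *feasible* if $Bg=p$ for some solution of (1)–(3). Define the *share* of a placement as

$$\lambda(S):=\sup\big\{\lambda\in[0,1]: Bf\text{ is feasible for all }f\in\mathbb C^m,\ \|f\|_\infty\le\lambda\big\}.$$

Full coverage gives $\lambda(\mathcal E)\ge0.95$ when all $|z_e|\le0.05$, by taking $V=\mathbf 1$ and $\Delta=Z\bar f$.

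The share applies to every uncertainty set. If each scenario admits a re-dispatch that can be routed with line flows below $\lambda(S)$, then each scenario is feasible with the devices on $S$ alone.

The *linearized share* $\lambda_{\rm lin}(S)$ is defined in the same way, with $g_e=\bar h_e$ in (1) and with $|h_e|\le1$ as the only limit. For $\varphi=0$, its real part is the DC model with phase shifters.

The following theorems hold under Assumptions 1 and 2, for all integers $1\le k\le m$.

**Theorem 1.** *Every network has a set $S$ of at most $k$ lines with*

$$\lambda(S)\ge10^{-9}\,(k/m)^6\,(\cos\varphi)^{4m/k}. \tag{4}$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties. Every network with $\varphi=0$ has a set $S$ of at most $k$ lines with $\lambda_{\rm lin}(S)\ge ck/m$. In some such network with $m$ lines, every placement of $k$ PFCs or PFRs has $\lambda_{\rm lin}(S)\le Ck/m$.*

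**Theorem 3.** *For every $\varphi\in(0,\pi/4]$, there is a network with $m$ lines and degree at most four in which every placement of $k$ PFCs or PFRs has*

$$\max\{\lambda(S),\lambda_{\rm lin}(S)\}\le7\exp\!\Big(-\frac{\varphi^3m}{50k}\Big). \tag{5}$$

*This holds even if the series voltages are unlimited.*

For fixed $\varphi>0$ and large $m/k$, (4) and (5) show that the best placement in the worst network has share $\exp(-\Theta(m/k))$. For unequal ratings, take the smallest rating as the base power. The guarantees then lose at most the ratio of the largest rating to the smallest.

## IV. Placement Approach

### A. Selection by Volume

Given vectors $\xi_1,\dots,\xi_r\in\mathbb R^d$ and an index set $J$, let $\mathcal Z_J:=\sum_{i\in J}[-\xi_i,\xi_i]$ be their Minkowski sum of segments. The next lemma is a greedy form of the chord argument in [11].

**Lemma 1.** *Let $K_0$ be an origin-symmetric convex body, $0<\alpha<1$, and $\beta>0$. There is a set $J\subseteq\{1,\dots,r\}$ such that*

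$$\mathcal Z_{J^c}\subseteq K_0+\beta\mathcal Z_J, \tag{6}$$

$$\frac{\operatorname{vol}(K_0+\beta\mathcal Z_J)}{\operatorname{vol}K_0}\ge(1+\alpha\beta)^{|J|}(1-\alpha)^{r-|J|}. \tag{7}$$

*Proof:* Start with $K=K_0$ and process the vectors in turn. Define $\sigma$ by $\operatorname{vol}(K+[-\xi_i,\xi_i])=(1+\sigma)\operatorname{vol}K$. Consider the chords of $K$ parallel to $\xi_i$.

If $\sigma\ge\alpha$, put $i$ in $J$ and replace $K$ by $K+\beta[-\xi_i,\xi_i]$. Every chord gains length $2\beta\|\xi_i\|_2$, so the volume is multiplied by $1+\sigma\beta\ge1+\alpha\beta$.

Otherwise, reject $i$ and replace $K$ by $(K-\xi_i)\cap(K+\xi_i)$. Every chord loses length at most $2\|\xi_i\|_2$, so the volume is multiplied by at least $1-\sigma>1-\alpha$.

Both steps preserve symmetry, convexity, and the inclusion $K+\mathcal Z_{\rm rejected}\subseteq K_0+\beta\mathcal Z_J$. The final body has positive volume and hence contains the origin. Both claims follow. ∎

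### B. Minors of the Transfer Matrix

Let $B_0$ be $B$ without the row of a reference bus, and define

$$L:=B_0YB_0^{\mathsf T},\qquad M:=YB_0^{\mathsf T}L^{-1}B_0.$$

For a vector $s$ supported on $S$, apply the series voltages $\Delta=Zs$. The current injection $Bf$ is then carried by

$$v=L^{-1}B_0(f-s),\qquad h=s+YB^{\mathsf T}v=s+M(f-s), \tag{8}$$

where $v$ is the voltage deviation, extended by zero at the reference bus.

**Lemma 2.** *$L$ is invertible, and every minor of $M$ has modulus at most $D:=(\cos\varphi)^{-(n-1)}$.*

*Proof:* Write $e^{\mathrm j\vartheta}L=P+\mathrm jQ$ with $P,Q$ real symmetric. Assumption 2 gives $P\succeq\cos\varphi\,B_0|Y|B_0^{\mathsf T}\succ0$. Since $P^{-1/2}QP^{-1/2}$ has real eigenvalues, $|\det L|\ge\det P$. By the matrix-tree theorem,

$$|\det L|\ge D^{-1}\sum_{\mathcal T}\prod_{e\in\mathcal T}|z_e|^{-1}, \tag{9}$$

where $\mathcal T$ ranges over spanning trees.

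Let $I,J\subseteq\mathcal E$ have equal size, and let $E_I,E_J$ be the corresponding rows of the identity matrix. Taking a Schur complement gives

$$\pm\det L\,\det M_{IJ}=\det\left[\begin{pmatrix}B_0&B_0E_J^{\mathsf T}\\E_I&0\end{pmatrix}\begin{pmatrix}YB_0^{\mathsf T}&0\\0&\mathrm{Id}\end{pmatrix}\right].$$

The first factor is an incidence matrix with repeated columns and appended unit rows, so it is totally unimodular. The nonzero maximal minors of the second factor are $\pm\prod_{e\in\mathcal T}z_e^{-1}$, one for each spanning tree. The Cauchy–Binet formula and (9) complete the proof. ∎

The bound $D$ is exponential in $n$, but it does not grow with the order of the minor. This lets $k$ devices reduce its effect to $D^{2/k}$.

### C. Placement in General AC Networks

Set $\varepsilon:=k/m$ and $\rho:=96e^4D^{2/k}\varepsilon^{-3}$.

**Lemma 3.** *There is a set $S$ of at most $k$ lines such that, for every $f\in\mathbb C^m$ with $\|f\|_\infty\le1$, some $s$ supported on $S$ gives $\|s\|_\infty,\|h\|_\infty,\|v\|_\infty\le3\rho$ in (8).*

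*Proof:* Fix a spanning tree. Let $\Theta$ be its path matrix, which recovers bus voltages from line drops, so that $\Theta B_0^{\mathsf T}=\mathrm{Id}$. This matrix is totally unimodular, and $v=\Theta ZM(f-s)$. Define

$$F:=\begin{pmatrix}\mathrm{Id}\\\Theta Z\end{pmatrix},\qquad A:=\begin{pmatrix}\mathrm{Id}\\FM\end{pmatrix}.$$

The three blocks of $A(f-s)$ are $f-s$, $h-s$, and $v$.

*Step 1: Minors.* Since $|z_e|\le1$, all minors of $F$ have modulus at most one. By Lemma 2 and Cauchy–Binet, a minor of $FM$ of order $l$ has modulus at most

$$\binom mlD\le De^k\varepsilon^{-l}.$$

Here we used $\binom ml\varepsilon^l\le(1+\varepsilon)^m\le e^k$. Expanding along identity rows gives the same final bound for $A$.

Let $\hat A$ be the real matrix that represents $A$ on real and imaginary parts. It has $2m$ columns and $d\le6m$ rows. It is obtained from $A\oplus\bar A$ by combining pairs of rows and pairs of columns with coefficients of modulus $2^{-1/2}$. By multilinearity, its minors of order $l$ have modulus at most $D^2e^{2k}(2/\varepsilon)^l$.

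*Step 2: Selection.* Apply Lemma 1 to the columns of $\hat A$, with

$$K_0=[-\rho,\rho]^d,\qquad\alpha=\varepsilon/4,\qquad\beta=\varepsilon^2\rho/12.$$

The volume of a sum of segments $[-\xi_i,\xi_i]$ is $2^d$ times the sum of the absolute determinants of all $d$-element subsets of the $\xi_i$. Using $\binom{6m}l\le e^k(6/\varepsilon)^l$, the left side of (7) is therefore

$$\begin{aligned}\sum_{J'\subseteq J}\ \sum_{|I|=|J'|}\Big(\frac\beta\rho\Big)^{|J'|}|\det\hat A_{IJ'}|
&\le D^2e^{3k}\sum_l\binom{|J|}l\Big(\frac{12\beta}{\varepsilon^2\rho}\Big)^l\\&=D^2e^{3k}\,2^{|J|}.\end{aligned}$$

On the right side, $\alpha\beta=2e^4D^{2/k}$ and $(1-\alpha)^{2m}\ge e^{-k}$. Thus $(e^4D^{2/k})^{|J|}\le e^{4k}D^2$, which gives $|J|\le k$.

*Step 3: Settings.* Let $S$ consist of the lines whose real or imaginary coordinate belongs to $J$. All real coordinates of $f$ lie in $[-1,1]$. By (6), some $s$ supported on $S$ puts the real and imaginary parts of $A(f-s)$ in $[-\rho,\rho]$. All three norms are then at most $1+2\sqrt2\rho\le3\rho$. ∎

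*Proof of Theorem 1:* Take $S$ from Lemma 3, let $\tau:=1/(6\rho)$, and fix $f$ with $\|f\|_\infty\le\tau^2$. Let $X$ be the set of triples $(h,s,v)$ such that $s$ is supported on $S$, $h=s+YB^{\mathsf T}v$, and all entries have modulus at most $\tau$. This set is compact and convex.

For $(h,s,v)\in X$, define $f'_e:=\bar f_e-\bar v_{b(e)}h_e$ and

$$\Psi(h,s,v):=\{(h',s',v')\in X:Bh'=Bf'\}.$$

Since $\|f'\|_\infty\le2\tau^2=\tau/(3\rho)$, Lemma 3 shows after scaling that this set is nonempty. The map $\Psi$ has convex values and a closed graph, so Kakutani's theorem gives a fixed point.

At the fixed point, set $V=\mathbf 1+v$ and $\Delta=Zs$. Then (1) holds with $g_e=(1+v_{b(e)})\bar h_e$, and conjugating $Bh=Bf'$ gives $Bg=Bf$. The limits (2) and (3) hold because $|z_e|\le1$ and $\tau<10^{-4}$. Hence $\lambda(S)\ge\tau^2$. This implies (4), since $(576e^4)^2<10^9$ and $n-1\le m$. ∎

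### D. Placement with a Common R/X Ratio

Let $\varphi=0$. A common factor in the impedances does not change $M$, so we may take all $z_e>0$. We use the following case of [14, Theorem 1].

*Committee theorem.* Suppose voters with nonnegative weights each rank a finite set of candidates. For every integer $d\ge1$, there is a nonempty set $W$ of at most $d$ candidates such that no candidate is ranked above all of $W$ by more than a fraction $32/d$ of the total weight.

The statement in [14] has equal voter weights. General weights follow by rational approximation, as there are finitely many choices of $W$.

**Lemma 4.** *For every $\mu\in\mathbb R^n_{\ge0}$ and integer $d\ge1$, there is a matrix $H$ with at most $d$ rows and unit column sums such that every real $x$ with $HBx=0$ and $|Bx|\le\mu$ satisfies $\|Mx\|_\infty\le64\|\mu\|_1/d$.*

*Proof:* Consider the random walk that leaves each bus along Line $e$ with probability proportional to $1/z_e$. It ranks the buses by first visit. Weight the walks from Bus $i$ by $\mu_i$ and apply the committee theorem. If $\pi_i(a)$ is the probability that the walk from $i$ reaches $a$ strictly before $W$, then

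$$\sum_i\mu_i\pi_i(a)\le32\|\mu\|_1/d,\qquad\forall a\in\mathcal N. \tag{10}$$

Let $H_{wi}$ be the probability that the walk from $i$ first meets $W$ at $w$. Let $\mathcal L:=BYB^{\mathsf T}$, and let $G$ be the inverse of its restriction to $\mathcal N\setminus W$, padded with zeros. The equations for hitting probabilities give $\mathcal LGp=p-Hp$, with $Hp$ extended by zero.

For $p=Bx$ we have $Hp=0$, so $Gp$ is a potential that carries $p$. For a line $e$ from $a$ to $b$, it follows that

$$(Mx)_e=\sum_ip_iu_i,\qquad u:=GB_e/z_e. \tag{11}$$

The maximum principle gives $G_{ab}\le\min\{G_{aa},G_{bb}\}$, so $u_a\ge0\ge u_b$. Moreover,

$$(u_a-u_b)^2/z_e\le u^{\mathsf T}\mathcal Lu=(u_a-u_b)/z_e.$$

Hence $|u_a|,|u_b|\le1$. The function $u$ vanishes on $W$ and is harmonic outside $W\cup\{a,b\}$, so $|u_i|\le\pi_i(a)+\pi_i(b)$. Now combine (10) and (11). ∎

**Lemma 5.** *Let $J$ be a set of $r$ lines and $0<\eta<1$. There is $J'\subseteq J$ with $|J'|\le(1+\eta)r/2$ and the following property. For every real $x$ supported on $J$, some real $x'$ supported on $J'$ satisfies*

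$$\|x'\|_\infty\le\frac{2\|x\|_\infty}{1-\eta},\qquad\|M(x-x')\|_\infty\le\frac{256}{\eta^3}\|x-x'\|_\infty.$$

*Proof:* Assume $r\ge1$. Apply Lemma 4 with $d=\lceil\eta^3r/2\rceil$ and with $\mu_i$ equal to the number of lines of $J$ at Bus $i$, so that $\|\mu\|_1=2r$. By scaling, the second inequality holds whenever $HBx'=HBx$.

The vectors $\xi_e:=HB_e$, $e\in J$, have zero coordinate sum. They therefore span a space of dimension at most $d-1<\eta^3r/2$. If this space is trivial, take $J'=\emptyset$. Otherwise, apply Lemma 1 in it with $K_0=\eta\mathcal Z_J$, $\alpha=\eta$, and $\beta=1$, and call the selected set $J'$.

Adding $\mathcal Z_{J'}$ to (6) gives $\mathcal Z_J\subseteq\eta\mathcal Z_J+2\mathcal Z_{J'}$. Comparing support functions yields $(1-\eta)\mathcal Z_J\subseteq2\mathcal Z_{J'}$, which provides the required $x'$.

Since $K_0+\mathcal Z_{J'}\subseteq(1+\eta)\mathcal Z_J$, inequality (7) gives

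$$(1+\eta)^{|J'|}(1-\eta)^{r-|J'|}\le(1+1/\eta)^{d-1}\le e^{\eta^2r/2}.$$

If $|J'|>(1+\eta)r/2$, the logarithm of the left side would exceed

$$\frac r2\big[(1+\eta)\ln(1+\eta)+(1-\eta)\ln(1-\eta)\big]\ge\frac{\eta^2r}2,$$

a contradiction. ∎

*Proof of the guarantee in Theorem 2:* Set $w_0:=23m/k$. For $i\ge1$, define

$$\eta_i:=\tfrac17(\tfrac78)^i,\qquad w_i:=\tfrac12(1-\eta_i)w_{i-1}.$$

Then $\eta_i\le1/8$ and $\sum_i\eta_i=1$. Let $N$ be the last index with $w_N\ge1$, so that $w_N<16/7$.

Starting from $J_N=\mathcal E$, obtain $J_{i-1}$ from $J_i$ by Lemma 5 with $\eta=\eta_i$. The set $S:=J_0$ has at most $k$ lines, because

$$|S|w_0\le mw_N\prod_i\frac{1+\eta_i}{1-\eta_i}\le\tfrac{16}7e^{16/7}m<23m.$$

Let $f$ be real with $\|f\|_\infty\le1$. Starting from $x^N=f$, Lemma 5 gives vectors $x^i$ supported on $J_i$ with $\|x^i\|_\infty\le w_i\le2^{-i}w_0$. For $s:=x^0$, summing over the steps gives

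$$\|M(f-s)\|_\infty\le768\,w_0\sum_{i\ge1}2^{-i}\eta_i^{-3}=O(m/k),$$

since the series is geometric with ratio $256/343$. By (8), $\|h\|_\infty=O(m/k)$. Treating real and imaginary parts separately and rescaling proves the guarantee. ∎

## V. Worst-Case Networks

### A. A Current-Amplifying Cell

Fix integers $q\ge4$ and $T\ge1$, and let $\psi:=\pi/q$. The cell has buses $(t,i)$ for $0\le t\le T$ and $i\in\mathbb Z_q$. Given $z_0\ne0$ and $\delta>0$, its lines are as follows:

1) For $t<T$, a line from $(t,i)$ to $(t+1,i)$ with impedance $z_0\delta^te^{-\mathrm j\psi}$.
2) For $t<T$, a line from $(t,i)$ to $(t+1,i+1)$ with impedance $z_0\delta^te^{\mathrm j\psi}$.
3) For $0\le i\le q-2$, a line from $(T,i)$ to $(T,i+1)$ with impedance $z_0\delta^T$.

The input is Bus $(0,0)$, and the output is Bus $(0,\lfloor q/2\rfloor)$.

**Lemma 6.** *For sufficiently small $\delta$, a unit current from the input to the output produces a current of modulus above $\frac14(\cos\psi)^{-T}$ on some line. This persists under sufficiently small relative changes of the impedances.*

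*Proof:* For each bus in Layer $t<T$, close its two outgoing lines into a loop by a path in the deeper layers. Divide the voltage equation of this loop by $z_0\delta^t$. These $qT$ equations, together with current balance at all buses but one, form a square linear system for the line currents. Its coefficients are polynomials in $\delta$.

At $\delta=0$, the system says that the current arriving at each bus splits between its outgoing lines in the proportions

$$\frac{e^{\mathrm j\psi}}{2\cos\psi}\quad\text{and}\quad\frac{e^{-\mathrm j\psi}}{2\cos\psi}.$$

The last layer is a path, so all currents are determined uniquely. The system is thus nonsingular at $\delta=0$, and its solution is continuous there.

For this limiting solution, let $c_t(i)$ be the current entering $(t,i)$ from the previous layer, or from outside if $t=0$. Let $\omega:=e^{2\mathrm j\psi}$ and $\hat c_t:=\sum_ic_t(i)\omega^i$. Then

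$$\hat c_{t+1}=\frac{e^{\mathrm j\psi}+e^{-\mathrm j\psi}\omega}{2\cos\psi}\,\hat c_t=\frac{e^{\mathrm j\psi}}{\cos\psi}\,\hat c_t,$$

and $|\hat c_0|=|1-\omega^{\lfloor q/2\rfloor}|\ge1.9$. If $h_0,\dots,h_{q-2}$ are the currents along the last layer, current balance gives

$$|\hat c_T|=\Big|\sum_ih_i(\omega^i-\omega^{i+1})\Big|\le2\pi\max_i|h_i|.$$

Hence $\max_i|h_i|\ge0.3(\cos\psi)^{-T}$. Both claims follow by continuity. ∎

### B. Networks with Unequal R/X Ratios

*Proof of Theorem 3:* Choose

$$q=\lceil\pi/\varphi\rceil,\qquad T=\Big\lfloor\frac m{2q(k+1)}-\frac12\Big\rfloor,$$

so that $4\varphi/5\le\psi\le\varphi$. If $T<1$, then $m<6qk$ and the right side of (5) exceeds one. We therefore assume $T\ge1$.

Take $k+1$ cells with $\arg z_0=\vartheta$ and with $\delta$ given by Lemma 6. Join the output of each cell to the input of the next by one line. This uses fewer than $(k+1)q(2T+1)\le m$ lines. Attach the remaining lines as a path at the last output. All added lines have impedance $z_0$. The network has degree at most four and satisfies Assumption 2.

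Any placement of $k$ devices leaves some cell with no controlled line. Schedule a real transfer $\lambda$ from the first input to the last output. This injection equals $Bf$ for a path flow with $\|f\|_\infty=\lambda$, and the whole transfer crosses the uncontrolled cell. In the linearized model, Lemma 6 gives

$$\lambda\le4(\cos\psi)^T. \tag{12}$$

In the AC model, each line of that cell satisfies

$$V_{a(e)}-V_{b(e)}=\big(z_e/\bar V_{b(e)}\big)\,\bar g_e.$$

Thus $\bar g$ is the current distribution of the same transfer for the impedances $z_e/\bar V_{b(e)}$. By (2) and (3), $|h_e|\le1/0.95$, so any two voltages in the cell differ by at most $\sum_e|z_e|/0.95$.

Choose $|z_0|$ small enough. At every feasible point, the modified impedances are then, up to a common factor, within the tolerance of Lemma 6. Hence (12) holds in the AC model as well.

Finally, $T\ge m/(4qk)-3/2$ and $2^{-1/2}\le\cos\psi\le e^{-\psi^2/2}$. Therefore

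$$4(\cos\psi)^T\le7\exp\!\Big(-\frac{\psi^3m}{8\pi k}\Big)\le7\exp\!\Big(-\frac{\varphi^3m}{50k}\Big).\qquad∎$$

The obstruction needs only one wind farm at the first input and one balancing generator at the last output. It is invisible to any model with real positive impedances, where a unit transfer loads no line above one.

It also does not depend on the local supply of losses. If the intermediate buses inject nothing at all, Lemma 6 applies directly to the currents $h$. The apparent power entering the uncontrolled cell is then at most $1.05/0.95$ times the bound in (12).

### C. Networks with a Common R/X Ratio

*Proof of the limit in Theorem 2:* Let $d:=\lfloor m/(k+1)\rfloor-1$. The claim is trivial if $d<1$.

Otherwise, take $k+1$ pairs of buses. Join each pair by $d$ parallel lines, one with impedance modulus $1/d$ and the others with modulus one. Chain the pairs by single lines, and add a pendant path to reach $m$ lines.

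Some pair has no controlled line. A transfer of $\lambda d$ across it places a fraction $d/(2d-1)>1/2$ on the first line. Hence $\lambda_{\rm lin}(S)\le2/d=O(k/m)$. ∎

## VI. Conclusions

Under Assumptions 1 and 2, the worst-case value of a limited number of routing devices depends sharply on the R/X ratios. With a common ratio, the guaranteed share is polynomial in $k/m$, and exactly of order $k/m$ in the linearized model. With any fixed nonzero spread and large $m/k$, it is $\exp(-\Theta(m/k))$. The near-equivalence of sparse and full coverage observed in [1] therefore does not extend to general networks.

These results are scaling laws. The constants in the guarantees are far too small for planning use, the worst-case networks have widely separated impedance magnitudes, and the placements are not shown to be computable in polynomial time. For small $\varphi$, the coefficient of $m/k$ in the exponent lies between orders $\varphi^3$ and $\varphi^2$. Its exact order remains open.

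## References

[1] J. Lin, V.O.K. Li, and K.-C. Leung, "Robust dispatch with power flow routing and renewables," in *Proc. IEEE SmartGridComm*, Nov. 2015.

[2] T. Leibfried *et al.*, "Operating power grids with few flow control buses," arXiv:1505.05747, 2015.

[3] S. Chatzivasileiadis and G. Andersson, "A fully controllable power system: Concept for FACTS and HVDC placement," arXiv:1506.08250, 2015.

[4] V. Frolov, S. Backhaus, and M. Chertkov, "Reinforcing power grid transmission with FACTS devices," arXiv:1307.1940, 2013.

[5] E. Haag, Y. Chen, G. Venkataramanan, and M.K. Singh, "Assessing power flow controllability via variable line reactance," arXiv:2511.15685, 2025.

[6] C. Florescu, R. Kyng, M. Probst Gutenberg, and S. Sachdeva, "Optimal electrical oblivious routing on expanders," in *Proc. ICALP*, 2024.

[7] "Single electrical routing is an optimal oblivious routing," arXiv:2612.36280, 2026.

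[8] H. Epstein, "Synthesis of passive RC networks with gains greater than unity," *Proc. IRE*, vol. 39, 1951.

[9] A. Fialkow and I. Gerst, "The maximum gain of an RC network," *Proc. IRE*, vol. 41, 1953.

[10] I. Cederbaum, "A generalization of the 'no-amplification' property of resistive networks," *IRE Trans. Circuit Theory*, vol. 5, 1958.

[11] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.

[12] Y. Gao, Y.P. Liu, and R. Peng, "Fully dynamic electrical flows: Sparse maxflow faster than Goldberg-Rao," arXiv:2101.07233, 2021.

[13] K. Axiotis, A. Mądry, and A. Vladu, "Faster sparse minimum cost flow by electrical flow localization," arXiv:2111.10368, 2021.

[14] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. ACM STOC*, 2020, arXiv:1910.14008.
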